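\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Observability and global exact controllability across weak degeneracies\\ of one-dimensional nonlinear diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the one-dimensional parabolic $p$-Laplace equation, $p>2$, with a single boundary control. Let $\bar u$ be a trajectory on $[0,T]$, with bounded gradient and boundary flux, such that $|\bar u_x|^{2-p}$ is integrable in space for a set of times of positive measure. We prove that every Lipschitz initial state can be driven exactly to $\bar u(T)$, however small $T$ is. The target may have many moving critical points. The same holds for bounded, possibly sign-changing, trajectories $\bar w$ of the porous medium equation with exponent $m>1$, under the same condition on $|\bar w|^{1-m}$. The proof rests on a boundary observability estimate for $\psi_t=(a\psi_x)_x$, where $a\ge0$ is bounded and measurable in both variables. The constant depends only on the time integral of the harmonic mean of $a$, assumed positive. It involves neither the upper bound of $a$ nor the location of its zeros.

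\medskip
\noindent\textbf{Keywords:} degenerate parabolic equations; unique continuation; exact controllability to trajectories; $p$-Laplacian; porous medium equation; nodal intervals

\noindent\textbf{AMS Subject Classification:} 35K65; 35K92; 93B05; 93B07; 93C20
\end{abstract}

\section{Introduction}

The parabolic $p$-Laplace equation and the porous medium equation,
\begin{equation}\label{intro:eq}
u_t=(|u_x|^{p-2}u_x)_x,\qquad w_t=(|w|^{m-1}w)_{xx}\qquad\text{in } Q:=(0,1)\times(0,T),
\end{equation}
with $p>2$ and $m=p-1$, are the basic models of a diffusion that is switched off by the solution itself. They are related by $w=u_x$, and they degenerate at the critical points of $u$, that is, at the zeros of $w$. Near a simple zero $x_0$ of the flux $|u_x|^{p-2}u_x$, the linearized diffusion coefficient is comparable to
\[
|x-x_0|^\alpha,\qquad \alpha=\frac{p-2}{p-1}\in(0,1).
\]
Thus a control at $x=0$ which is to bring the state onto a non-monotone trajectory must act through weakly degenerate points, and from one side only.

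For the linear model $y_t=(x^\alpha y_x)_x$, null controllability by distributed controls was proved in \cite{CMV08}. Cannarsa, Tort and Yamamoto \cite{CTY} placed the control at the degenerate point, for $\alpha<1$, and obtained unique continuation and approximate controllability. They singled out one-sided control across an interior degeneracy as an obstacle to going further. Null controllability from the degenerate endpoint was later established in \cite{Gueye,CMV17}, and the one-sided problem for $|x|^\alpha$ was solved in \cite{CFM}. Rough coefficients independent of time are treated in \cite{FZ,AE} and, allowing degeneracy, in \cite{MRR}. For the one-dimensional heat equation with a bounded space-time potential, observability from measurable sets was obtained recently in \cite{Zhu}.

Less is known for nonlinear diffusion. Local exact controllability of a uniformly parabolic version of the second equation in \eqref{intro:eq} is proved in \cite{Bec}. In \cite{CDDM}, the porous medium equation is driven to zero by boundary controls together with a source, depending only on time, which acts on the whole interval. In \cite{Gesh}, a regularized version of the equation for perturbations of the Barenblatt solution is controlled locally. We know of no published result on exact boundary controllability of \eqref{intro:eq} to trajectories with interior points of degeneracy, even for small perturbations.

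The difference of two solutions of \eqref{intro:eq} solves a linear equation, but the results above do not apply to it, for three reasons. The points of degeneracy move. The coefficient depends on the unknown, and no smoothness is available for it. Finally, its upper bound grows with the control, so a global fixed point argument calls for a control cost that does not depend on this bound.

In this paper we prove an estimate that meets all three requirements. Let $a\ge0$ be bounded and measurable on $Q$, and put
\[
\kappa(t)=\Big(\int_0^1\frac{dx}{a(x,t)}\Big)^{-1},\qquad \Theta=\int_0^T\kappa(t)\,dt .
\]
Let $\psi\in L^2(0,T;H^1(0,1))$ solve $\psi_t=(a\psi_x)_x$, with zero flux at $x=0$ and a homogeneous Dirichlet or Neumann condition at $x=1$. If $\Theta>0$, then
\begin{equation}\label{intro:obs}
\|\psi(T)\|_{L^\infty(0,1)}\le e^{C(1+\Theta^{-3})}\int_0^T\kappa(t)\,|\psi(0,t)|\,dt ,
\end{equation}
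where $C$ is an absolute constant (Theorem~\ref{th:obs}). The condition $\Theta>0$ takes the place of the weak degeneracy condition $\alpha<1$ of \cite{CTY}.

Our main result follows from \eqref{intro:obs}. Let $\bar u$ be a trajectory of the first equation in \eqref{intro:eq}, with bounded gradient and boundary flux, and assume that
\begin{equation}\label{intro:H}
\int_0^1|\bar u_x(x,t)|^{2-p}\,dx<\infty\quad\text{for $t$ in a subset of $(0,T)$ of positive measure.}
\end{equation}
Then every Lipschitz initial state satisfying the boundary condition at $x=1$ (if this is of Dirichlet type) can be steered exactly to $\bar u(T)$ by one bounded control at $x=0$. There is no smallness condition on the data and no minimal time (Theorem~\ref{th:main} and Corollary~\ref{co:main}). The corresponding statement holds for bounded sign-changing solutions of the porous medium equation. Condition \eqref{intro:H} holds for all $T>0$ when $\bar u$ is an uncontrolled trajectory whose initial flux is $C^1$, is compatible with the boundary conditions, and has only simple zeros (Proposition~\ref{pr:simple}). It excludes targets with flat pieces, such as $\bar u\equiv0$, about which we make no claim.

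The proof of \eqref{intro:obs} does not use Carleman estimates. We add up the logarithms of the amplitudes of the nodal intervals of $\psi$. If the observation is small, this sum must grow quickly as we go back in time, whereas dissipation bounds it from above. Several ingredients are classical. Following level sets backward in time is the basic device of Sturm's theory \cite{Mat,Ang}, the logarithmic test function is Moser's \cite{Mos}, the telescoping step is taken from \cite{Mil}, and the fixed point scheme follows \cite{FPZ}. Nodal intervals also play a role in the recent work \cite{LW} on the cubic heat equation. The central new step is Lemma~\ref{le:gain}.

Section~\ref{se:obs} is devoted to the observability estimate. In section~\ref{se:uc} we extend it to weighted spaces and deduce unique continuation. Section~\ref{se:ctrl} contains the controllability results.

\section{An observability estimate without ellipticity constants}\label{se:obs}

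We first fix the functional setting. We write $\|\cdot\|_q$ for the norm of $L^q(0,1)$. At $x=1$ we impose one of two conditions:
\begin{itemize}
\item[(N)] the flux vanishes, and we set $V=H^1(0,1)$;
\item[(D)] the solution vanishes, and we set $V=\{\zeta\in H^1(0,1):\zeta(1)=0\}$.
\end{itemize}
Given $a\in L^\infty(Q)$ with $a\ge0$, $f\in L^2(0,T)$ and $y_0\in L^2(0,1)$, consider
\begin{equation}\label{lin}
\left\{
\begin{array}{ll}
y_t-(ay_x)_x=0 & (x,t)\in Q\\
(ay_x)(0,t)=f(t) & t\in(0,T)\\
\text{(N) or (D) at }x=1 & t\in(0,T)\\
y(x,0)=y_0(x) & x\in(0,1).
\end{array}\right.
\end{equation}
A \emph{solution} is a function $y\in L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];L^2(0,1))$ such that $y(0)=y_0$ and, for a.e.\ $t$,
\begin{equation}\label{weak}
\langle y_t,\zeta\rangle+\int_0^1ay_x\zeta_x\,dx=-f(t)\zeta(0)\qquad\forall\,\zeta\in V .
\end{equation}
If $\essinf a>0$, there is exactly one solution.

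\begin{definition}
A \emph{clock} for $a$ is a measurable function $\kappa$ on $(0,T)$ such that
\[
0\le\kappa(t)\le\Big(\int_0^1\frac{dx}{a(x,t)}\Big)^{-1}\quad\text{a.e.},\qquad \Theta:=\int_0^T\kappa(t)\,dt>0 .
\]
Here $1/0=\infty$ and $1/\infty=0$.
\end{definition}

A clock exists if and only if $1/a(\cdot,t)\in L^1(0,1)$ for a set of times of positive measure. It can then be taken to vanish outside any prescribed subset of positive measure of that set. A clock for $a$ is bounded by $\|a\|_{L^\infty(Q)}$, and is a clock for every larger coefficient. By the Cauchy--Schwarz inequality,
\begin{equation}\label{osc}
\kappa(t)\,(\osc\zeta)^2\le\int_0^1a(x,t)\zeta_x^2\,dx\qquad\forall\,\zeta\in H^1(0,1).
\end{equation}

\begin{example}
Let $a(x,t)\ge c\min_{j\le n}|x-\xi_j(t)|^\alpha$, where $c>0$, $0<\alpha<1$, and the $\xi_j$ are arbitrary measurable functions. Then every small positive constant is a clock. On the other hand, $a=|x-\frac12|^\alpha$ has no clock if $\alpha\ge1$. In that case the two halves of the interval decouple, and the right half cannot be controlled from the left one; see \cite{CFM}.
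\end{example}

\begin{lemma}\label{le:visc}
Let $y$ be a solution of \eqref{lin}. For $\eta>0$, let $y^\eta$ be the solution with coefficient $a+\eta$ and the same $f$ and $y_0$. Then, for all $t\in[0,T]$,
\[
\|y^\eta(t)-y(t)\|_2^2+\int_0^t\!\!\int_0^1a\,(y^\eta_x-y_x)^2\le\eta\int_Qy_x^2 .
\]
\end{lemma}

\begin{proof}
The difference $e=y^\eta-y$ satisfies
\[
\frac{d}{dt}\|e\|_2^2+2\int_0^1(a+\eta)e_x^2=-2\eta\int_0^1y_xe_x\le\eta\int_0^1y_x^2+\eta\int_0^1e_x^2 .\qedhere
\]
\end{proof}

\subsection{Statement of the estimate}

\begin{theorem}\label{th:obs}
There is an absolute constant $C$ with the following property. Let $a\in L^\infty(Q)$, $a\ge0$, have a clock $\kappa$, and set $K(\Theta)=\exp\big(C(1+\Theta^{-3})\big)$. Then every solution $\psi$ of \eqref{lin} with $f=0$ satisfies
\begin{equation}\label{obs}
\|\psi(T)\|_\infty\le K(\Theta)\int_0^T\kappa(t)\,|\psi(0,t)|\,dt .
\end{equation}
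\end{theorem}

\subsection{Proof of Theorem \ref{th:obs}}

We start with a form of the maximum principle. By a \emph{path} we mean the graph $x=\ell(t)$ of a continuous function. Two paths that do not meet keep their order.

\begin{lemma}\label{le:path}
Let $R=[x_1,x_2]\times[t_1,t_2]$, and let $W\in C^{2,1}(R)$ solve $W_t=AW_{xx}+BW_x$, with $A,B$ bounded and $A\ge0$. Let $\Gamma$ consist of the bottom of $R$ and of zero, one or both lateral sides, and assume $W_x=0$ on each remaining lateral side. If $W(P)>c$, then there is a path in $R$ which runs backward in time from $P$ to a point of $\Gamma$, and along which $W>c$.
\end{lemma}

\begin{proof}
Let $U=\{W>c\}$, and let $G\subset U$ be the set of points for which the conclusion holds. Then $U\cap\Gamma\subset G$. Paths can be modified and prolonged by straight segments inside any box contained in $U$. Hence $G$ is relatively open in $R$. For the same reason, if $P\in U\setminus G$, then no point near $P$ whose time is at most that of $P$ belongs to $G$.

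Suppose that $U\setminus G\neq\emptyset$. For small $\eta>0$, the function
\[
Z=W-\eta(t-t_1)-\eta^2\big(x-\tfrac{x_1+x_2}2\big)^2
\]
has a maximum larger than $c$ on the compact set $R\setminus G$. It is attained at some $P\in U\setminus G$, so $P\notin\Gamma$, and $Z(P)$ is the largest value of $Z$ at nearby points that are not later than $P$. The point $P$ is not on a lateral side, since the outward derivative of $Z$ would be negative there. Therefore $Z_t-AZ_{xx}-BZ_x\ge0$ at $P$. But this quantity equals $-\eta+O(\eta^2)$, which is negative for small $\eta$.
\end{proof}

In the next four lemmas we assume that $a$ is smooth and positive on $\overline Q$, and that
\begin{equation}\label{norm}
\int_0^1\frac{dx}{a(x,t)}\le1\qquad\forall\,t\in[0,T].
\end{equation}
We denote by $\psi$ a smooth solution of $\psi_t=(a\psi_x)_x$ on $\overline Q$ with $\psi_x=0$ at both endpoints. In particular $\|\psi(t)\|_\infty$ is nonincreasing. These assumptions are invariant under $x\mapsto1-x$, and it will be convenient to observe $\psi$ at $x=1$.

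\begin{lemma}\label{le:h}
Let $0\le s<t\le T$ and $\tau:=t-s\le1$. There is a smooth solution $h$ of $h_t=(ah_x)_x$ on $[0,1]\times[s,t]$ such that
\[
0\le h\le1,\qquad h(\cdot,s)=0,\qquad h_x(1,\cdot)=0,\qquad h(1,t)\ge e^{-5/\tau}.
\]
\end{lemma}

\begin{proof}
Complete the initial and boundary conditions by $h(0,\cdot)=\chi$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ near $s$, and $\chi=1$ on $I=[s+\tau/2,t]$. Then $0\le h\le 1$. On $I$ the function $h$ takes its maximum at $x=0$, so $h_x(0,\cdot)\le0$ there. Also, $\min_xh$ is nondecreasing on $I$.

We may assume $\min_xh(x,t)<1$. Take any $\theta$ with $\min_xh(x,t)<\theta\le1$, and let $q=\log(h+\theta)$. At every time in $I$ we have $\osc q\ge X:=\log\frac{1+\theta}{2\theta}\ge0$. Hence, by \eqref{norm} and \eqref{osc},
\[
\frac d{dt}\int_0^1q\,dx=-(aq_x)\big|_{x=0}+\int_0^1aq_x^2\,dx\ge X^2\qquad\text{on } I.
\]
Since $\log\theta\le q\le\log(1+\theta)$, integration gives $\frac\tau2X^2\le X+\log2$. Thus $X\le4/\tau$, and $\log(1/\theta)\le X+\log2\le5/\tau$. Now let $\theta$ decrease to $\min_xh(x,t)$.
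\end{proof}

A \emph{nodal interval} at time $t$ is a component $J$ of $\{x\in[0,1]:\psi(x,t)\ne0\}$, and its \emph{amplitude} is $\sup_J|\psi(\cdot,t)|$. For $\eps>0$, let $N_\eps(t)$ be the number of nodal intervals with amplitude larger than $\eps$. It is finite by uniform continuity. Set
\[
S_\eps(t)=\sum_J\log_+\frac{\sup_J|\psi(\cdot,t)|}{\eps},\qquad \log_+=\max(\log,0).
\]

We call $t$ \emph{regular} if $\psi(\cdot,t)$ and $\psi_x(\cdot,t)$ have no common zero in $[0,1]$. At a regular time there are finitely many nodal intervals $J_1<\dots<J_n$, and their signs $\sigma_i$ alternate. Let $M_i$ be their amplitudes. Given $s<t$ and numbers $0<b_i<M_i$, Lemma~\ref{le:path} provides paths $\ell_i:[s,t]\to[0,1]$ with $\ell_i(t)\in J_i$ and
\begin{equation}\label{paths}
\sigma_i\psi>b_i\ \text{ along }\ell_i,\qquad \ell_1<\ell_2<\dots<\ell_n .
\end{equation}
The order is preserved because consecutive paths carry opposite signs.

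The next lemma says that, if the observation is small, then going back in time adds one more large term to $S_\eps$. The price does not depend on the number of nodal intervals.

\begin{lemma}\label{le:gain}
Let $t$ be regular, $0\le s<t$ and $\tau:=t-s\le1$. If $|\psi(1,t)|\le\eps$, then
\[
S_\eps(s)\ge S_\eps(t)+\log\frac{\|\psi(t)\|_\infty}{2\eps}-\frac5\tau .
\]
\end{lemma}

\begin{proof}
Take paths as in \eqref{paths}, and $h$ as in Lemma~\ref{le:h}. Let $H_i$ be the maximum of $h$ along $\ell_i$, and put $H_{n+1}=h(1,t)$.

We have $h\le H_i$ to the right of $\ell_i$. Otherwise, Lemma~\ref{le:path} would give a backward path on which $h>H_i$. Such a path cannot meet $\ell_i$, so it would end at time $s$, where $h=0$. It follows that
\begin{equation}\label{Hi}
1\ge H_1\ge H_2\ge\dots\ge H_{n+1}\ge e^{-5/\tau}.
\end{equation}
For $1\le i\le n$, define
\[
\theta_i=b_i\,\frac{H_{i+1}}{H_i},\qquad W_i=\frac{b_i}{H_i}\,h-\sigma_i\psi .
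\]
The function $W_i$ solves the equation and satisfies the Neumann condition at $x=1$. It is negative along $\ell_i$, and it equals $-\sigma_i\psi$ at time $s$.

Let $i<n$. At a point of $\ell_{i+1}$ where $h=H_{i+1}$, we have $W_i>\theta_i$, because $\sigma_i\psi<0$ there. If $i+2\le n$, then along $\ell_{i+2}$ we have $W_i<b_iH_{i+2}/H_i\le\theta_i$. So the backward path on which $W_i>\theta_i$, given by Lemma~\ref{le:path}, stays strictly between $\ell_i$ and $\ell_{i+2}$. (For $i=n-1$ there is no constraint on the right.) In particular it does not touch $x=0$, and it reaches time $s$ at a point $z_{i+1}$ with
\[
\sigma_{i+1}\psi(z_{i+1},s)>\theta_i,\qquad \ell_i(s)<z_{i+1}<\ell_{i+2}(s).
\]

Let $i=n$, and put $\sigma_{n+1}=-\sigma_n$. If $\theta_n>2\eps$, then $W_n(1,t)\ge\theta_n-\eps>\theta_n/2$. The same argument, started at $(1,t)$, gives a point $z_{n+1}>\ell_n(s)$ with $\sigma_{n+1}\psi(z_{n+1},s)>\theta_n/2$. If $\theta_n\le2\eps$, we do not define $z_{n+1}$.

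Choose $k$ with $M_k=\|\psi(t)\|_\infty$, and consider at time $s$ the points
\[
p_i=\ell_i(s)\quad(i\le k),\qquad p_i=z_i\quad(i>k).
\]
The sign of $\psi(p_i,s)$ is $\sigma_i$. If $i<j$ and $\sigma_i=\sigma_j$, then $p_i<\ell_{i+1}(s)<p_j$, and $\psi$ has the opposite sign at $\ell_{i+1}(s)$. Hence the points $p_i$ lie in different nodal intervals, and
\[
S_\eps(s)\ge\sum_{i=1}^k\log_+\frac{b_i}\eps+\sum_{i=k}^{n-1}\log_+\frac{\theta_i}\eps+\log_+\frac{\theta_n}{2\eps}.
\]
Note that the index $k$ is used twice. Since $\log_+(r\rho)\ge\log_+r+\log\rho$ for $0<\rho\le1$, we get
\[
S_\eps(s)\ge\sum_{i=1}^n\log_+\frac{b_i}\eps+\log_+\frac{b_k}\eps-\log2-\sum_{i=k}^n\log\frac{H_i}{H_{i+1}} .
\]
The last sum telescopes, and is at most $5/\tau$ by \eqref{Hi}. Let $b_i\uparrow M_i$ to conclude.
\end{proof}

Dissipation gives a bound in the opposite direction.

\begin{lemma}\label{le:count}
Let $0<\delta\le\min(1,T)$, let $t\in[\delta/2,\delta]$ be regular, and assume $N:=N_\eps(t)\ge2$. Then
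\[
N^2\le\frac2\delta\,\log\frac{2\|\psi(0)\|_\infty^2}{\delta\eps^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\{i:M_i>\eps\}$. Take paths on $[0,t]$ as in \eqref{paths}, with $b_i=\eps$ for $i\in\mathcal I$. For $i\in\mathcal I$, let $\phi_i$ be equal to $(\sigma_i\psi)_+$ between $\ell_{i-1}$ and $\ell_{i+1}$, and to zero elsewhere. If $i=1$ or $i=n$, the region extends to the corresponding endpoint. The function $\phi_i$ vanishes near $\ell_{i\pm1}$, so it is Lipschitz, and $\mathcal E_i=\int_0^1\phi_i^2\,dx$ satisfies
\[
\mathcal E_i'=-2\int_0^1a\,\phi_{i,x}^2\,dx .
\]

At each time the sets $Z_i=\{\phi_i>0\}$ are pairwise disjoint. So, if $\mu_i=\int_{Z_i}a^{-1}dx$, then $\sum|Z_i|\le1$ and $\sum\mu_i\le1$. Since $n\ge2$, each $\phi_i$ vanishes somewhere, and therefore
\[
\eps^2\le\max_x\phi_i^2\le\mu_i\int_0^1a\,\phi_{i,x}^2\,dx,\qquad \mathcal E_i\le|Z_i|\max_x\phi_i^2 .
\]

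This has two consequences. First, $-\mathcal E_i'\ge2\eps^2$ on $[0,t]$, whence $\mathcal E_i(\delta/4)\ge\eps^2\delta/2$. Second, by the inequality of arithmetic and geometric means,
\[
-\sum_{i\in\mathcal I}\frac{\mathcal E_i'}{\mathcal E_i}\ge\sum_{i\in\mathcal I}\frac2{\mu_i|Z_i|}\ge2N^3 .
\]
Integrate over $[0,\delta/4]$ and use $\mathcal E_i(0)\le\|\psi(0)\|_\infty^2$.
\end{proof}

\begin{lemma}\label{le:interp}
Let $0<\delta\le\min(1,T)$ and $\lambda\ge10^7\delta^{-3}$. Then
\[
\|\psi(\delta)\|_\infty\le e^{2\lambda}\int_0^\delta|\psi(1,t)|\,dt+e^{-2\lambda}\|\psi(0)\|_\infty .
\]
\end{lemma}

\begin{proof}
Suppose not, and put $\eps=e^{-\lambda}\|\psi(\delta)\|_\infty$. Then
\[
\int_0^\delta|\psi(1,t)|\,dt<e^{-\lambda}\eps,\qquad\|\psi(0)\|_\infty<e^{3\lambda}\eps .
\]
Let $k=\lfloor\lambda\delta/48\rfloor\ge\lambda\delta/96$ and $\tau=\delta/(4k)$, so that $1/\tau\le\lambda/12<e^\lambda$. For $j=1,\dots,k$, there is a time
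\[
t_j\in\big[\tfrac\delta2+(2j-1)\tau,\ \tfrac\delta2+2j\tau\big]\qquad\text{with}\qquad|\psi(1,t_j)|<\eps .
\]
Constants solve the equation and the boundary conditions. By Sard's theorem, after subtracting a small constant from $\psi$ we may assume that all the $t_j$ are regular and that
\[
|\psi(1,t_j)|<\eps,\qquad\|\psi(t_j)\|_\infty>\tfrac12e^\lambda\eps,\qquad\|\psi(0)\|_\infty<e^{3\lambda}\eps .
\]

Since $\tau\le t_{j+1}-t_j\le1$, Lemma~\ref{le:gain} gives
\[
S_\eps(t_j)-S_\eps(t_{j+1})\ge\lambda-\log4-\frac{5\lambda}{12}\ge\frac\lambda2 .
\]
Hence $S_\eps(t_1)\ge(k-1)\lambda/2$. On the other hand, $S_\eps(t_1)\le3\lambda N_\eps(t_1)$, and Lemma~\ref{le:count} gives $N_\eps(t_1)^2\le14\lambda/\delta$. Therefore
\[
\frac{\lambda\delta}{96}\le k\le1+6\sqrt{14\lambda/\delta}\le24\sqrt{\lambda/\delta}.
\]
This means that $\lambda\delta^3\le2304^2<10^7$, a contradiction.
\end{proof}

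We can now prove Theorem~\ref{th:obs}, in four steps.

\medskip\noindent\emph{Step 1: $a$ is smooth and positive, \eqref{norm} holds, $\kappa\equiv1$, case {\rm(N)}.}
Solutions are smooth for $t>0$. We may assume $T\le1$, since otherwise we work on $(T-1,T)$. Put
\[
\delta_j=\frac T{10}\,2^{-j/3},\qquad\lambda_j=10^7\delta_j^{-3},\qquad T_0=T,\qquad T_{j+1}=T_j-\delta_j .
\]
Then $T_j>T/2$ and $\lambda_{j+1}=2\lambda_j$. Lemma~\ref{le:interp} on $[T_{j+1},T_j]$, with the endpoints exchanged, yields
\[
e^{-2\lambda_j}\|\psi(T_j)\|_\infty-e^{-2\lambda_{j+1}}\|\psi(T_{j+1})\|_\infty\le\int_{T_{j+1}}^{T_j}|\psi(0,t)|\,dt .
\]
Summing over $j\ge0$ gives \eqref{obs} with the constant $e^{2\lambda_0}=\exp(2\cdot10^{10}\,T^{-3})$.

\medskip\noindent\emph{Step 2: $\essinf a>0$, case {\rm(N)}.}
Suppose first that $a$ and $\kappa$ are smooth and positive. In the time variable $t'=\int_0^t\kappa\in(0,\Theta)$, the coefficient becomes $a/\kappa$, which satisfies \eqref{norm}. So \eqref{obs} follows from Step 1.

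In general, choose smooth $a_n\to a$ a.e., lying between two fixed positive constants. Their harmonic means $k_n(t)$ converge boundedly a.e.\ to the harmonic mean $k(t)$ of $a$. Choose smooth functions $\rho_n$ with values in $(0,1]$ such that $\rho_n\to\kappa/k$ a.e. Then $\kappa_n=\rho_nk_n$ is a smooth positive clock for $a_n$, and $\kappa_n\to\kappa$ boundedly a.e.

Let $\psi_n$ be the solution with coefficient $a_n$ and initial datum $\psi(0)$. Since $\int_Q(a_n-a)^2\psi_x^2\to0$, the energy estimate shows that $\psi_n\to\psi$ in $L^2(0,T;V)\cap C([0,T];L^2)$. Thus \eqref{obs} passes to the limit.

\medskip\noindent\emph{Step 3: $\essinf a>0$, case {\rm(D)}.}
Extend $a$ evenly and $\psi$ oddly across $x=1$. This gives a solution on $(0,2)$ with zero flux at both ends. After rescaling $(0,2)$ to $(0,1)$, the function $\kappa/4$ is a clock. So Step 2 applies, with a larger $C$.

\medskip\noindent\emph{Step 4: $a\ge0$.}
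The estimate holds for the solutions $\psi^\eta$ of Lemma~\ref{le:visc}, with the same clock. By \eqref{osc}, the difference $e=\psi^\eta-\psi$ satisfies
\[
\kappa\,|e(0,t)|\le\kappa\,\|e(t)\|_2+\kappa^{1/2}\Big(\int_0^1ae_x^2\,dx\Big)^{1/2}.
\]
By Lemma~\ref{le:visc}, the right-hand side tends to zero in $L^1(0,T)$ as $\eta\to0$, and $\psi^\eta(T)\to\psi(T)$ in $L^2(0,1)$. The theorem is proved.\qed

\section{Unique continuation from one endpoint}\label{se:uc}

When the degeneracy stays at fixed places, the natural solutions belong to a weighted space and need not be in $H^1$. We now include them. Assume that
\begin{equation}\label{a0}
c_1a_0(x)\le a(x,t)\le c_2a_0(x),\qquad 0\le a_0\in L^\infty(0,1),\qquad 1/a_0\in L^1(0,1),
\end{equation}
with $c_1,c_2>0$. Examples are $a_0=1$, and $a_0=|x-x_0|^\alpha$ with $x_0\in[0,1]$ and $0<\alpha<1$.

Let $V_{a_0}$ be the Hilbert space of absolutely continuous functions $\zeta$ on $[0,1]$ such that $\int_0^1a_0\zeta_x^2<\infty$, with $\zeta(1)=0$ in case (D). It is compactly embedded in $C([0,1])$, because
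\[
|\zeta(x)-\zeta(x')|^2\le\Big|\int_x^{x'}a_0^{-1}\Big|\int_0^1a_0\zeta_x^2 .
\]
Approximating $\zeta_x$ in $L^2(a_0\,dx)$ shows that $V$ is dense in $V_{a_0}$. A \emph{weighted solution} of \eqref{lin} is defined as in \eqref{weak}, with $V_{a_0}$ in place of $V$. By the standard variational theory, it exists and is unique.

\begin{theorem}\label{th:uc}
Let $f=0$. Let $\psi$ be either a solution of \eqref{lin} with $0\le a\in L^\infty(Q)$, or a weighted solution with $a$ as in \eqref{a0}. Then \eqref{obs} holds for every clock.

In particular, let $E\subset(0,T)$ have positive measure, and suppose that $1/a(\cdot,t)\in L^1(0,1)$ and $\psi(0,t)=0$ for a.e.\ $t\in E$. Then $\psi(t)=0$ for all $t\ge\essinf E$.
\end{theorem}

\begin{proof}
For the first assertion, only the weighted case remains. Let $\psi^\eta$ be the solution with coefficient $a+\eta$ and initial datum $\psi(0)$, where $0<\eta\le1$. The energy identity bounds $\psi^\eta$ in $L^\infty(0,T;L^2)\cap L^2(0,T;V_{a_0})$ and $\sqrt\eta\,\psi^\eta_x$ in $L^2(Q)$. Hence $\psi^\eta_t$ is bounded in $L^2(0,T;V')$.

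By the Aubin--Lions lemma \cite{Sim}, along a sequence $\eta\to0$ the functions $\psi^\eta$ converge strongly in $L^2(0,T;C([0,1]))$ and weakly in $L^2(0,T;V_{a_0})\cap H^1(0,T;V')$. The limit satisfies \eqref{weak} for $\zeta\in V$, hence for $\zeta\in V_{a_0}$, and so it is $\psi$. Moreover $\psi^\eta(T)\rightharpoonup\psi(T)$ in $L^2(0,1)$. Thus \eqref{obs} for $\psi^\eta$ implies \eqref{obs} for $\psi$.

For the second assertion, let $t>\essinf E$, and apply \eqref{obs} on $(0,t)$ with a clock that vanishes outside $E$. The case $t=\essinf E$ follows by continuity.
\end{proof}

With $a=x^\alpha$, condition (D) and $E=(0,T)$, we recover the unique continuation theorem of \cite{CTY}, after reversing time.

\section{From observability to global exact controllability}\label{se:ctrl}

We first record the linear consequence of \eqref{obs}.

\begin{theorem}\label{th:lin}
Let $a$ satisfy \eqref{a0}, and let $\kappa$ be a clock for $a$. For every $y_0\in L^2(0,1)$ there is a control $f$, with
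\[
|f(t)|\le K(\Theta)\,\|y_0\|_1\,\kappa(t)\qquad\text{a.e.},
\]
such that the weighted solution of \eqref{lin} satisfies $y(T)=0$.
\end{theorem}

\begin{proof}
For $\psi_0\in L^2(0,1)$, let $\psi$ be the weighted solution with coefficient $a(x,T-t)$, zero flux at $x=0$, and initial datum $\psi_0$. For every $f$ we have
\begin{equation}\label{dual}
\int_0^1y(T)\psi_0\,dx=\int_0^1y_0\,\psi(T)\,dx-\int_0^Tf(t)\,\psi(0,T-t)\,dt .
\end{equation}
By Theorem~\ref{th:uc}, the map $\kappa(\cdot)\psi(0,T-\cdot)\mapsto\int_0^1y_0\psi(T)\,dx$ is a well-defined linear functional on a subspace of $L^1(0,T)$, of norm at most $K(\Theta)\|y_0\|_1$. By the Hahn--Banach theorem it is represented by some $\beta\in L^\infty(0,T)$ with the same bound. For $f=\beta\kappa$, the right-hand side of \eqref{dual} vanishes for all $\psi_0$.
\end{proof}

We turn to the nonlinear problem
\begin{equation}\label{nonlin}
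\left\{
\begin{array}{ll}
u_t-(\Phi(u_x))_x=0 & (x,t)\in Q\\
\Phi(u_x)(0,t)=g(t) & t\in(0,T)\\
\text{(N) or (D) at }x=1 & t\in(0,T)\\
u(x,0)=u_0(x) & x\in(0,1).
\end{array}\right.
\end{equation}
Throughout, $\Phi\in C^1(\R)$ is an increasing bijection of $\R$ with $\Phi(0)=0$. Its derivative may vanish, and may grow arbitrarily fast.

\subsection{Well-posedness of \eqref{nonlin}}

Let $g\in L^\infty(0,T)$ and $u_0\in V\cap W^{1,\infty}(0,1)$. A \emph{solution}, or \emph{trajectory}, of \eqref{nonlin} is a function $u\in L^2(0,T;V)\cap H^1(0,T;V')$ such that $u_x\in L^\infty(Q)$, $u(0)=u_0$ and, for a.e.\ $t$,
\[
\langle u_t,\zeta\rangle+\int_0^1\Phi(u_x)\zeta_x\,dx=-g(t)\zeta(0)\qquad\forall\,\zeta\in V .
\]
The following facts are standard. We include the proof because we need continuity under weak convergence of the controls.

\begin{lemma}\label{le:wp}
\begin{itemize}
\item[\rm(i)] Problem \eqref{nonlin} has a unique solution. It is continuous on $\overline Q$, and $|u_x|\le R$ whenever $R\ge\|u_0'\|_\infty$ and $|\Phi(\pm R)|>\|g\|_{L^\infty(0,T)}$.
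\item[\rm(ii)] Let $u_n$ be solutions for data $(\Phi_n,g_n,u_{0,n})$, with $u_{n,x}$ bounded in $L^\infty(Q)$. Assume that $\Phi_n\to\Phi$ locally uniformly, $g_n\to g$ weakly$^*$ in $L^\infty(0,T)$, and $u_{0,n}\to u_0$ uniformly. Then $u_n$ converges uniformly to the solution $u$ of \eqref{nonlin}, and $u_{n,x}\to u_x$ in measure.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u$ and $\tilde u$ be solutions for data $(\Phi,g,u_0)$ and $(\tilde\Phi,\tilde g,\tilde u_0)$, and let $e=u-\tilde u$. Testing with $e$ gives
\begin{equation}\label{mono}
\tfrac12\|e(t)\|_2^2+\int_0^t\!\!\int_0^1\big(\Phi(u_x)-\tilde\Phi(\tilde u_x)\big)e_x=\tfrac12\|e(0)\|_2^2-\int_0^t(g-\tilde g)\,e(0,\cdot).
\end{equation}
This proves uniqueness.

In the situation of (ii), $u_n$ is bounded in $L^\infty(0,T;W^{1,\infty})$ and $u_{n,t}$ in $L^\infty(0,T;V')$. So $(u_n)$ is relatively compact in $C(\overline Q)$. Along a uniformly convergent subsequence, \eqref{mono} gives
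\[
\int_Q\big(\Phi(u_{n,x})-\Phi(u_{k,x})\big)(u_{n,x}-u_{k,x})\to0\qquad\text{as }n,k\to\infty .
\]
As $\Phi$ is strictly increasing, the gradients form a Cauchy sequence in measure. Hence the limit solves \eqref{nonlin}, and by uniqueness the whole sequence converges.

For existence, take smooth $\Phi_n\to\Phi$ in $C^1_{\rm loc}$, with $\Phi_n(0)=0$ and $\Phi_n'\ge1/n$. Take $g_n\in C_c^\infty(0,T)$ and $w_{0,n}\in C_c^\infty(0,1)$ converging a.e.\ to $g$ and $u_0'$, with no larger supremum norms. Solve
\[
w_t=(\Phi_n'(w)w_x)_x,\qquad w(0,t)=\Phi_n^{-1}(g_n(t)),\qquad w(\cdot,0)=w_{0,n},
\]
with $w(1,t)=0$ in case (N) and $w_x(1,t)=0$ in case (D). This nondegenerate problem has a classical solution $w_n$ \cite[Chapter V]{LSU}. For large $n$, the maximum principle gives $|w_n|\le R$. The function
\begin{equation}\label{prim}
u_n(x,t)=u_0(1)-\int_x^1w_{0,n}+\int_0^t(\Phi_n(w_n))_x(x,s)\,ds
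\end{equation}
satisfies $u_{n,x}=w_n$ and solves \eqref{nonlin} for $\Phi_n$ and $g_n$. The previous paragraph now gives (i).
\end{proof}

\subsection{Exact controllability to trajectories}

The relevant measure of degeneracy is the smallest slope of a chord through a given point of the graph of $\Phi$:
\[
\gamma(s)=\inf_{r\ne s}\frac{\Phi(r)-\Phi(s)}{r-s}.
\]
The function $\gamma$ is upper semicontinuous, and $0\le\gamma\le\Phi'$.

\begin{theorem}\label{th:main}
Let $\bar u$ be a trajectory of \eqref{nonlin} with control $\bar g\in L^\infty(0,T)$. Assume that
\begin{equation}\label{H}
\int_0^1\frac{dx}{\gamma(\bar u_x(x,t))}<\infty\quad\text{for $t$ in a subset of $(0,T)$ of positive measure,}
\end{equation}
and let $\kappa$ be any clock for $\gamma(\bar u_x)$. Then, for every $u_0\in V\cap W^{1,\infty}(0,1)$, there is a control $g$ with
\begin{equation}\label{cost}
|g(t)-\bar g(t)|\le K(\Theta)\,\|u_0-\bar u(0)\|_1\,\kappa(t)\qquad\text{a.e.}
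\end{equation}
such that the solution of \eqref{nonlin} satisfies $u(T)=\bar u(T)$.
\end{theorem}

\begin{proof}
Put $d_0=u_0-\bar u(0)$ and
\[
\mathcal G=\big\{f\in L^\infty(0,T):|f|\le K(\Theta)\|d_0\|_1\,\kappa\ \text{ a.e.}\big\}.
\]
With the weak$^*$ topology, $\mathcal G$ is convex, compact and metrizable. For $f\in\mathcal G$, let $u^f$ be the solution of \eqref{nonlin} with $g=\bar g+f$. By Lemma~\ref{le:wp}, there is $R$ such that $|u^f_x|\le R$ and $|\bar u_x|\le R$ for all $f\in\mathcal G$.

The difference $d^f=u^f-\bar u$ is a solution of the linear problem \eqref{lin}, with control $f$, initial datum $d_0$, and coefficient
\begin{equation}\label{secant}
a^f=\int_0^1\Phi'(\bar u_x+\theta d^f_x)\,d\theta,\qquad \gamma(\bar u_x)\le a^f\le\max_{[-R,R]}\Phi' .
\end{equation}
The lower bound involves only the target. Hence $\kappa$ is a clock for $a^f+\eta$, for every $f\in\mathcal G$ and every $\eta>0$.

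Fix $\eta>0$. For $f\in\mathcal G$, let $\Lambda(f)$ be the set of controls $\tilde f\in\mathcal G$ which steer \eqref{lin}, with coefficient $a^f+\eta$, from $d_0$ to zero at time $T$. This set is convex. It is nonempty by Theorem~\ref{th:lin} with $a_0=1$. It is essential here that $K(\Theta)$ does not depend on $R$, since $R$ depends on $K(\Theta)$.

The graph of $\Lambda$ is closed. Indeed, let $f_n\to f$ and $\tilde f_n\to\tilde f$ in $\mathcal G$, with $\tilde f_n\in\Lambda(f_n)$. By Lemma~\ref{le:wp}(ii), $a^{f_n}\to a^f$ boundedly and in measure. The solutions $y_n$ with coefficient $a^{f_n}+\eta$ and control $\tilde f_n$ are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$. Any weak limit $y$ solves \eqref{lin} with coefficient $a^f+\eta$ and control $\tilde f$, and satisfies $y(0)=d_0$ and $y(T)=0$. Thus $\tilde f\in\Lambda(f)$.

By the Kakutani--Glicksberg theorem \cite{Gli}, a set-valued map of a nonempty compact convex subset of a locally convex space into itself has a fixed point, provided its graph is closed and its values are nonempty and convex. So there is $f_\eta\in\Lambda(f_\eta)$. Apply Lemma~\ref{le:visc} with $a=a^{f_\eta}$ and $y=d^{f_\eta}$. Since $y^\eta(T)=0$, we obtain
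\[
\|u^{f_\eta}(T)-\bar u(T)\|_2^2\le4R^2T\eta .
\]
Finally, $f_\eta\to f$ in $\mathcal G$ along a sequence $\eta\to0$. By Lemma~\ref{le:wp}(ii), $u^f(T)=\bar u(T)$.
\end{proof}

\begin{remark}
(a) The control may be taken equal to $\bar g$ outside any prescribed set of times of positive measure on which the integral in \eqref{H} is finite.

(b) The theorem also provides a Dirichlet control, as in \cite{CTY}. The trace $u(0,\cdot)$ is continuous and, by monotonicity, it determines the solution.

(c) If $\inf\Phi'>0$, then every trajectory satisfies \eqref{H}, whatever the growth of $\Phi$.

(d) Let $\bar u$ satisfy \eqref{H}, and let $u$ be any solution with the same control $\bar g$. Theorem~\ref{th:obs}, applied with the coefficient \eqref{secant}, gives the nonlinear unique continuation estimate
\[
\|u(T)-\bar u(T)\|_\infty\le K(\Theta)\int_0^T\kappa(t)\,|u(0,t)-\bar u(0,t)|\,dt .
\]
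\end{remark}

\subsection{The $p$-Laplace and porous medium equations}

From now on $\Phi(s)=|s|^{p-2}s=|s|^{m-1}s$, with $p>2$ and $m=p-1$. Consider the Dirichlet problem
\begin{equation}\label{pme}
\left\{
\begin{array}{ll}
w_t-(|w|^{m-1}w)_{xx}=0 & (x,t)\in Q\\
(|w|^{m-1}w)(0,t)=g(t),\quad w(1,t)=0 & t\in(0,T)\\
w(x,0)=w_0(x) & x\in(0,1),
\end{array}\right.
\end{equation}
with $g$ and $w_0$ bounded. A \emph{bounded solution} is a weakly$^*$ continuous map $w:[0,T]\to L^\infty(0,1)$ such that $w(0)=w_0$ and
\[
\frac d{dt}\int_0^1w\varphi\,dx=\int_0^1\Phi(w)\varphi''\,dx+g(t)\varphi'(0)
\]
for all $\varphi\in H^2(0,1)$ vanishing at both endpoints.

\begin{corollary}\label{co:main}
Let $T>0$.
\begin{itemize}
\item[\rm(i)] Let $\bar u$ be a trajectory of \eqref{nonlin} satisfying \eqref{intro:H}. For every $u_0\in V\cap W^{1,\infty}(0,1)$ there is $g\in L^\infty(0,T)$ such that $u(T)=\bar u(T)$.
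\item[\rm(ii)] Let $\bar w$ be a bounded solution of \eqref{pme}, for some bounded control, such that $|\bar w(\cdot,t)|^{1-m}\in L^1(0,1)$ for a set of times of positive measure. For every $w_0\in L^\infty(0,1)$ there is $g\in L^\infty(0,T)$ such that the unique bounded solution of \eqref{pme} satisfies $w(T)=\bar w(T)$.
\end{itemize}
\end{corollary}

\begin{proof}
The quotient $(\Phi(r)-1)/(r-1)$ extends to a positive continuous function of $r$ which tends to infinity with $|r|$. So $\gamma(1)>0$, and by homogeneity $\gamma(s)=\gamma(1)|s|^{p-2}$. Thus (i) is a case of Theorem~\ref{th:main}.

If $u$ solves \eqref{nonlin} with condition (N), then $w=u_x$ is a bounded solution of \eqref{pme}, as we see by taking $\zeta=\varphi'$. Conversely, given $w$, let $u$ satisfy $u_x=w$ and $\frac d{dt}\int_0^1u\,dx=-g$. Every $\zeta\in H^1(0,1)$ is the sum of a constant and a function $\varphi'$ as above, so $u$ solves \eqref{nonlin}. Hence \eqref{pme} has a unique bounded solution, and (ii) follows from (i).
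\end{proof}

It remains to give a criterion for \eqref{intro:H} that can be read off the initial state of the target.

\begin{proposition}\label{pr:simple}
Let $\bar u$ solve $\bar u_t=(\Phi(\bar u_x))_x$, with a homogeneous Dirichlet or Neumann condition at each endpoint and initial datum $\bar u_0\in C^1([0,1])$. Assume that $v_0=\Phi(\bar u_0')$ belongs to $C^1([0,1])$ and satisfies $|v_0|+|v_0'|>0$ on $[0,1]$. Assume also that $v_0=0$ at each Neumann endpoint, and that $\bar u_0=v_0'=0$ at each Dirichlet endpoint. Then $\bar u$ is a trajectory of \eqref{nonlin}, and \eqref{intro:H} holds for every $T>0$.
\end{proposition}

\begin{proof}
Reflect $v_0$ oddly at the Neumann endpoints and evenly at the Dirichlet endpoints. This gives a periodic $C^1$ function on $\R$ with only simple zeros. Let $v_{0,n}\to v_0$ in $C^1$ be mollifications with the same symmetries, and let $\Phi_n$ be odd approximations of $\Phi$ as in Lemma~\ref{le:wp}. Let $w_n$ be the periodic classical solution of $w_t=(\Phi_n(w))_{xx}$ with datum $w_{0,n}=\Phi_n^{-1}(v_{0,n})$, and put $v_n=\Phi_n(w_n)$.

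These functions are uniformly bounded and keep the symmetries. Formula \eqref{prim}, with $\bar u_0$ in place of $u_0$, defines solutions of \eqref{nonlin} for $\Phi_n$ and the controls $v_n(0,\cdot)$. By Lemma~\ref{le:wp}(ii), a subsequence converges to a trajectory. By symmetry this trajectory satisfies the homogeneous condition at $x=0$, so it is $\bar u$. Moreover $v_n\to\Phi(\bar u_x)$ in measure on $Q$.

We have $v_{n,t}=a_nv_{n,xx}$, where $0<a_n=\Phi_n'(w_n)\le\bar a$ for a constant $\bar a$. Let $L=\|v_0'\|_\infty$. For each $x_1$, the function $\sqrt{(x-x_1)^2+2\bar at}$ is a supersolution. By comparison,
\begin{equation}\label{holder}
|v_n(x,t)-v_{0,n}(x)|\le L\sqrt{2\bar at}\,.
\end{equation}

Let $x_0$ be a zero of $v_0$, say with $v_0'(x_0)>0$. Choose $r,c>0$ such that $v_{0,n}'\ge2c$ on $I=[x_0-r,x_0+r]$ for large $n$. Choose $t_0>0$ with $2L\sqrt{2\bar at_0}<cr/2$. We claim that
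\begin{equation}\label{slope}
v_{n,x}(x_*,t_*)\ge c\qquad\text{whenever } |x_*-x_0|\le r/2,\quad 0<t_*\le t_0 .
\end{equation}

The function $W=v_n-v_n(x_*,t_*)-c(x-x_*)$ solves $W_t=a_nW_{xx}$ on $I\times[0,t_*]$, vanishes at $(x_*,t_*)$, and is increasing in $x$ at time $0$. By \eqref{holder}, it is negative on the left side of this rectangle and positive on the right side. If \eqref{slope} failed, there would be points $x'<x''$ in $I$ with $W(x',t_*)>0>W(x'',t_*)$. Lemma~\ref{le:path} gives backward paths from these points along which $W$ keeps its sign.

As long as both paths exist, the positive one stays to the left of the negative one. So the positive path cannot reach the right side, and by its sign it cannot reach the left side. The same reasoning applies to the negative path. Hence both reach time $0$, contradicting the monotonicity of $W(\cdot,0)$. This proves \eqref{slope}.

The function $v_0$ has finitely many zeros in $[0,1]$. Outside the neighbourhoods just constructed, \eqref{holder} bounds $|v_n|$ below by a positive constant for small $t$ and large $n$. Since $\alpha=(p-2)/(p-1)<1$, it follows that
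\[
\int_0^1|v_n(x,t)|^{-\alpha}\,dx\le C\qquad\text{for } 0<t\le t_1,
\]
with $C$ and $t_1>0$ independent of $n$. As $|\Phi(\bar u_x)|^{-\alpha}=|\bar u_x|^{2-p}$, Fatou's lemma shows that the integral in \eqref{intro:H} is finite for a.e.\ $t<t_1$.
\end{proof}

\begin{remark}
For the porous medium equation with homogeneous Dirichlet conditions, Proposition~\ref{pr:simple} applies when $|\bar w_0|^{m-1}\bar w_0$ is $C^1$, vanishes at the endpoints, and has only simple zeros. Such functions form an open dense subset of $\{v\in C^1([0,1]):v(0)=v(1)=0\}$. Each of the corresponding trajectories, whatever its number of sign changes, can therefore be reached from every bounded initial state in every positive time.

Our results do not cover targets whose gradient vanishes on an interval at all times, nor the singular range $1<p<2$. We do not claim that the exponent $3$ in $K(\Theta)$ is optimal.
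\end{remark}

\begin{thebibliography}{99}

\bibitem{AE} G. Alessandrini and L. Escauriaza, \emph{Null-controllability of one-dimensional parabolic equations}, ESAIM Control Optim. Calc. Var. 14 (2008), 284--293.

\bibitem{Ang} S. Angenent, \emph{The zero set of a solution of a parabolic equation}, J. Reine Angew. Math. 390 (1988), 79--96.

\bibitem{Bec} M. Beceanu, \emph{Local exact controllability of the diffusion equation in one dimension}, Abstr. Appl. Anal. 2003, no. 14, 793--811.

\bibitem{CFM} P. Cannarsa, R. Ferretti, and P. Martinez, \emph{Null controllability for parabolic operators with interior degeneracy and one-sided control}, SIAM J. Control Optim. 57 (2019), 900--924.

\bibitem{CMV08} P. Cannarsa, P. Martinez, and J. Vancostenoble, \emph{Carleman estimates for a class of degenerate parabolic operators}, SIAM J. Control Optim. 47 (2008), 1--19.

\bibitem{CMV17} P. Cannarsa, P. Martinez, and J. Vancostenoble, \emph{The cost of controlling weakly degenerate parabolic equations by boundary controls}, Math. Control Relat. Fields 7 (2017), 171--211.

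\bibitem{CTY} P. Cannarsa, J. Tort, and M. Yamamoto, \emph{Unique continuation and approximate controllability for a degenerate parabolic equation}, Appl. Anal. 91 (2012), 1409--1425; arXiv:1107.3246.

\bibitem{CDDM} J.-M. Coron, J. I. D\'iaz, A. Drici, and T. Mingazzini, \emph{Global null controllability of the 1-dimensional nonlinear slow diffusion equation}, Chin. Ann. Math. Ser. B 34 (2013), 333--344.

\bibitem{FPZ} C. Fabre, J.-P. Puel, and E. Zuazua, \emph{Approximate controllability of the semilinear heat equation}, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, \emph{On the null controllability of the one-dimensional heat equation with BV coefficients}, Comput. Appl. Math. 21 (2002), 167--190.

\bibitem{Gesh} B. Geshkovski, \emph{Null-controllability of perturbed porous medium gas flow}, ESAIM Control Optim. Calc. Var. 26 (2020), paper no. 85.

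\bibitem{Gli} I. L. Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc. 3 (1952), 170--174.

\bibitem{Gueye} M. Gueye, \emph{Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations}, SIAM J. Control Optim. 52 (2014), 2037--2054.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov, and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., Providence, 1968.

\bibitem{LW} Q. L\"u and Y. Wang, \emph{Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation}, arXiv:2612.36364 (2026).

\bibitem{MRR} P. Martin, L. Rosier, and P. Rouchon, \emph{Null controllability of one-dimensional parabolic equations by the flatness approach}, SIAM J. Control Optim. 54 (2016), 198--220.

\bibitem{Mat} H. Matano, \emph{Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982), 401--441.

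\bibitem{Mil} L. Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{Mos} J. Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. 17 (1964), 101--134.

\bibitem{Sim} J. Simon, \emph{Compact sets in the space $L^p(0,T;B)$}, Ann. Mat. Pura Appl. 146 (1987), 65--96.

\bibitem{Zhu} X. Zhu, \emph{Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials}, arXiv:2610.05704 (2026).

\end{thebibliography}
\end{document}
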